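\documentclass[draftclsnofoot, onecolumn, 11pt]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\bmd}{\bm{d}}
\newcommand{\bms}{\bm{s}}
\newcommand{\bmu}{\bm{u}}
\newcommand{\bmv}{\bm{v}}
\newcommand{\bmw}{\bm{w}}
\newcommand{\bmz}{\bm{z}}
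\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bepsilon}{\bm{\epsilon}}
\newcommand{\bpsi}{\bm{\psi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Vc}{vec}
\DeclareMathOperator{\MSD}{MSD}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{{\left\lVert{#1}\right\rVert}}
\newcommand{\err}[1]{\widetilde{#1}}
\newcommand{\diag}[1]{\operatorname{diag}\left\{{#1}\right\}}
\newcommand{\col}[1]{\operatorname{col}\left\{{#1}\right\}}

\begin{document}
\title{A Short Proof of the Error Bounds for\\ Event-based Diffusion LMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the event-based diffusion least-mean-squares strategy of Wang, Tay and Hu, in which a sensor broadcasts its estimate only after that estimate has moved by more than a threshold. We give a short, self-contained proof of their bounds on the mean error and the mean-square deviation (MSD). One convexity inequality, applied before any square is expanded, removes every correlation between the triggering mechanism and the data from the analysis. It also yields an MSD bound with no remainder term under the usual stability condition for diffusion with full communication, so that no lower bound on the step sizes is needed. An example shows that the remainder we obtain in the original MSD bound has the right size.
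\end{abstract}

\section{Introduction}
Networks of inexpensive sensors often have to learn a common parameter from streaming data without a fusion center. Diffusion strategies do so by alternating a local least-mean-squares (LMS) update with an average over neighboring nodes, and their behavior is well understood when every node transmits at every iteration \cite{CatSayed,SayedChapter}.

Since transmission is costly, several variants communicate less. Some consult only a subset of the neighbors \cite{Arablouei}, and others send only part of each vector \cite{Harrane}. Event-based variants let the data decide when to transmit. In \cite{Utlu}, the event is the crossing of a quantization level. In the event-based adapt-then-combine (EB-ATC) strategy of Wang, Tay and Hu \cite{WTH}, it is a large gap between a node's current estimate and its last broadcast.

The main result of \cite{WTH}, its Theorem~2, bounds the steady-state mean-square deviation (MSD) of EB-ATC. The difficulty is that the gap is correlated with both the estimation error and the current noise. The proof in \cite{WTH}, which is the only one we know, expands the squared error into six terms and treats them one by one. Its longest step evaluates the correlation between gap and noise by conditioning on the triggering decisions.

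In this paper, we show that these correlations need not be examined at all. The error is the result of one ordinary diffusion step plus a bounded vector. If the two are separated by convexity first, the noise stays inside the ordinary step, where its cross term vanishes. The resulting inequality, \eqref{eq:key} below, takes three lines to derive. Iterating it proves the MSD theorem, and also proves stability for all small step sizes, which was observed numerically in \cite[Remark~1]{WTH}. Avoiding the conditioning step has a further benefit, since Section~\ref{sec:examples} shows that this step is not valid in general.

The ingredients are standard. The error recursion, the bound on the gap and the argument for the mean error come from \cite{WTH}, and the weighted variance relation for ordinary diffusion comes from \cite{CatSayed,SayedChapter}. We reprove all of them. Splitting a squared norm by convexity is common in the analysis of stochastic gradient methods \cite{ChenSayed,SayedBook}, including event-triggered ones \cite{SPARQ}. Diffusion LMS with a bounded, error-dependent perturbation is studied in \cite{DiLorenzo} for sparse estimation, and \cite{Zhai} treats the triggering error as a bounded perturbation in nonconvex learning. Our contribution is to place the split so that nothing else is needed for EB-ATC.

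Sections~\ref{sec:model} and~\ref{sec:ebatc} recall the model and the algorithm. Section~\ref{sec:analysis} derives the key inequality and states the theorems, whose proofs are completed in the appendices. Section~\ref{sec:examples} gives examples, which the proofs do not use, and Section~\ref{sec:conclusion} concludes.

\emph{Notations.} Random quantities are set in boldface. We write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, $\rho(\cdot)$ for the spectral radius and $\otimes$ for the Kronecker product. The operators $\col{\cdot}$ and $\diag{\cdot}$ arrange one block per node into a column and a block diagonal matrix, and $\norm{\col{x_k}}_{b,\infty}=\max_k\norm{x_k}$. For a positive semi-definite $\Sigma$ with column vectorization $\sigma=\Vc(\Sigma)$, both $\norm{x}^2_\Sigma$ and $\norm{x}^2_\sigma$ mean $x^\T\Sigma x$. Numbered items of \cite{WTH} refer to its arXiv version.

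\section{Data Models and Preliminaries}\label{sec:model}

\subsection{Network and Data Model}
The nodes $1,\dots,N$ form an undirected graph, and $\calN_k$ consists of node $k$ and its neighbors. At time $i\ge1$, node $k$ receives a regressor $\bmu_k(i)\in\Real^M$ and a measurement
\begin{align}
\bmd_k(i)=\bmu_k^\T(i)w^\circ+\bmv_k(i) \label{eq:model}
\end{align}
of the unknown vector $w^\circ\in\Real^M$. The assumptions are those of \cite{WTH}, with ``white'' spelled out in the sense in which it is used there.

\begin{Assumption}\label{asmp:regressor}
The regressors have zero mean, are independent over nodes and time, and are identically distributed over time. Each $R_{u,k}=\E[\bmu_k(i)\bmu_k^\T(i)]$ is positive definite.
\end{Assumption}

\begin{Assumption}\label{asmp:noise}
The noises $\bmv_k(i)$ have zero mean and variance $\sigma_{v,k}^2$. They are independent over nodes and time, and independent of the regressors.
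\end{Assumption}

\subsection{ATC Diffusion Strategy}
Fix step sizes $\mu_k>0$ and a matrix $A=(a_{\ell k})$ of non-negative weights, with $\sum_\ell a_{\ell k}=1$ and $a_{\ell k}=0$ for $\ell\notin\calN_k$. In the adapt-then-combine (ATC) strategy \cite{CatSayed}, node $k$ computes
\begin{align}
\bpsi_k(i)=\bmw_k(i-1)+\mu_k\bmu_k(i)\left(\bmd_k(i)-\bmu_k^\T(i)\bmw_k(i-1)\right) \label{eq:adapt}
\end{align}
and takes $\sum_\ell a_{\ell k}\bpsi_\ell(i)$ as its new estimate $\bmw_k(i)$.

\section{Event-Based Diffusion}\label{sec:ebatc}
In EB-ATC, node $k$ also stores its last broadcast value $\overline{\bpsi}_k$. It has a positive definite matrix $Y_k$ and thresholds $\delta_k(i)>0$ with $\delta_k=\sup_i\delta_k(i)<\infty$.\footnote{In \cite{WTH}, $Y_k$ is introduced as positive semi-definite, but the bounds there divide by $\lambda_{\min}(Y_k)$. Section~\ref{sec:examples} shows that definiteness cannot be dropped.} After the update \eqref{eq:adapt}, the node tests whether
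\begin{align}
\norm{\bpsi_k(i)-\overline{\bpsi}_k(i-1)}^2_{Y_k}>\delta_k(i). \label{eq:trigger}
\end{align}
If so, it broadcasts $\bpsi_k(i)$, and we set $\bgamma_k(i)=1$ and $\overline{\bpsi}_k(i)=\bpsi_k(i)$. If not, we set $\bgamma_k(i)=0$ and $\overline{\bpsi}_k(i)=\overline{\bpsi}_k(i-1)$. The new estimate is
\begin{align}
\bmw_k(i)=a_{kk}\bpsi_k(i)+\sum_{\ell\ne k}a_{\ell k}\overline{\bpsi}_\ell(i). \label{eq:combine}
\end{align}
The values at time $0$ may be deterministic, or square integrable and independent of the data.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Network Error Recursion Model}
Let $\bepsilon_k(i)=\bpsi_k(i)-\overline{\bpsi}_k(i)$ be the gap that remains after the test. The following is the only property of the triggering rule that the proofs use.

\begin{Lemma}\label{lem:gap}
For every $k$ and $i\ge1$, we have $\norm{\bepsilon_k(i)}\le r_k$, where $r_k=(\delta_k/\lambda_{\min}(Y_k))^{1/2}$.
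\end{Lemma}
\begin{proof}
See Appendix~\ref{app:gap}.
\end{proof}

Put $\err{\bmw}(i)=\col{w^\circ-\bmw_k(i)}$, $\bepsilon(i)=\col{\bepsilon_k(i)}$ and $\bms(i)=\col{\bmu_k(i)\bmv_k(i)}$, and let
\begin{gather*}
\calA=A\otimes I_M,\qquad \calC=(A-\diag{a_{kk}})\otimes I_M,\qquad \calM=\diag{\mu_kI_M},\\
\bm{\calR}_u(i)=\diag{\bmu_k(i)\bmu_k^\T(i)},\qquad \bm{\calB}(i)=\calA^\T\left(I-\calM\bm{\calR}_u(i)\right).
\end{gather*}
By \eqref{eq:model} and \eqref{eq:adapt}, $\col{w^\circ-\bpsi_k(i)}=(I-\calM\bm{\calR}_u(i))\err{\bmw}(i-1)-\calM\bms(i)$. Writing $\overline{\bpsi}_\ell(i)=\bpsi_\ell(i)-\bepsilon_\ell(i)$ in \eqref{eq:combine} then gives
\begin{align}
\err{\bmw}(i)=\bmz(i)+\calC^\T\bepsilon(i),\qquad
\bmz(i)=\bm{\calB}(i)\err{\bmw}(i-1)-\calA^\T\calM\bms(i). \label{eq:recursion}
\end{align}
Here $\bmz(i)$ is the error that one ordinary ATC step would produce from $\err{\bmw}(i-1)$. Note that $\err{\bmw}(i-1)$ is independent of the data at time $i$.

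\subsection{Mean Error Analysis}
Let $\calR_u=\E\bm{\calR}_u(i)$ and $\calB=\E\bm{\calB}(i)$, and set
\begin{align*}
\alpha=\max_k(1-a_{kk}),\qquad \beta=\max_k\norm{I_M-\mu_kR_{u,k}}.
\end{align*}
Since each column of $A$ is a probability vector, the triangle inequality gives, for every $x$,
\begin{align}
\norm{\calB x}_{b,\infty}\le\beta\norm{x}_{b,\infty},\qquad
\norm{\calC^\T x}_{b,\infty}\le\alpha\norm{x}_{b,\infty}. \label{eq:contract}
\end{align}
This leads to \cite[Theorem~1]{WTH}.

\begin{Theorem}\label{thm:mean}
{\rm (Mean Error Stability)} Under Assumptions~\ref{asmp:regressor} and~\ref{asmp:noise}, let $\mu_k<2/\lambda_{\max}(R_{u,k})$ for all $k$. Then the recursion for the mean error is bounded-input bounded-output stable, and
\begin{align*}
\limsup_{i\to\infty}\norm{\E\err{\bmw}(i)}_{b,\infty}\le\frac{\alpha}{1-\beta}\max_k r_k .
\end{align*}
\end{Theorem}
\begin{proof}
See Appendix~\ref{app:mean}.
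\end{proof}

\subsection{Mean-square Error Analysis}
Let $\MSD(i)=\E\norm{\err{\bmw}(i)}^2/N$. From now on the regressors have finite fourth moments, as they must for the matrix $\calE$ below to be defined. Put
\begin{gather*}
\calE=\E\left[\bm{\calB}(i)^\T\otimes\bm{\calB}(i)^\T\right],\qquad
\calS=\diag{\sigma_{v,k}^2R_{u,k}},\qquad \Delta=\sum_k r_k^2,\\
f_1=\Vc\left(\calA^\T\calM\calS\calM\calA\right),\qquad f_2=2\Delta\Vc\left(\calC^\T\calC\right).
\end{gather*}
Let $\sigma=\Vc(\Sigma)$ be any positive semi-definite weight. Then $\calE\sigma=\Vc(\E[\bm{\calB}(i)^\T\Sigma\bm{\calB}(i)])$ is again such a weight. The noise at time $i$ has zero mean and is independent of $\err{\bmw}(i-1)$ and the regressors, so the two terms of $\bmz(i)$ are uncorrelated. Since $\E[\bms(i)\bms(i)^\T]=\calS$, we get
\begin{align}
\E\norm{\bmz(i)}^2_\sigma=\E\norm{\err{\bmw}(i-1)}^2_{\calE\sigma}+f_1^\T\sigma. \label{eq:atc}
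\end{align}
For the other term of $\err{\bmw}(i)$, Lemma~\ref{lem:gap} gives
\begin{align}
\norm{\calC^\T\bepsilon(i)}^2_\sigma\le\norm{\bepsilon(i)}^2\Tr\left(\calC\Sigma\calC^\T\right)\le\tfrac12f_2^\T\sigma.
\end{align}
By convexity, $\norm{x+y}_\sigma^2\le\norm{x}_\sigma^2/t+\norm{y}_\sigma^2/(1-t)$ for $0<t<1$. Hence
\begin{align}
\boxed{\;\E\norm{\err{\bmw}(i)}^2_\sigma\le\E\norm{\err{\bmw}(i-1)}^2_{\calE\sigma/t}+g_t^\T\sigma,\qquad
g_t=\frac{f_1}{t}+\frac{f_2}{2(1-t)}.\;} \label{eq:key}
\end{align}

It only remains to iterate \eqref{eq:key}. To state the outcome in the form used in \cite{WTH}, let $q=\Vc(I_{MN})$, $\mu_{\max}=\max_k\mu_k$, and
\begin{gather*}
\calD=2\calE,\qquad \calF=2\calB^\T\otimes\calB^\T,\qquad
\calV=\E\left[(\bm{\calR}_u(i)-\calR_u)\otimes(\bm{\calR}_u(i)-\calR_u)\right],\\
\calG(i)=\diag{(\E\bgamma_k(i)-1)I_M},\qquad
f_3(i)=2\Vc\left(\calC^\T\calG(i)\calM\calS\calM\calA\right).
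\end{gather*}
When $\rho(\calF)<1$, define also
\begin{align*}
U(i)=\frac1N\Big[(f_1+f_2)^\T(I-\calF)^{-1}+\sum_{j=0}^{i-1}f_3(i-j)^\T\calF^j\Big]q .
\end{align*}
The next assumption serves only to make the interval \eqref{eq:window} non-empty.

\begin{Assumption}\label{asmp:spread}
For every $k$, $\lambda_{\max}(R_{u,k})/\lambda_{\min}(R_{u,k})<(2+\sqrt2)/(2-\sqrt2)$.
\end{Assumption}

\begin{Theorem}\label{thm:msd}
{\rm (Mean-square Error Behavior)} Under Assumptions~\ref{asmp:regressor} and~\ref{asmp:noise}, the following hold.
\begin{enumerate}[(i)]
\item If $\rho(\calE)<t<1$, then
\begin{align}
\limsup_{i\to\infty}\MSD(i)\le\frac1N\,g_t^\T(I-\calE/t)^{-1}q. \label{eq:main}
\end{align}
In particular, if $\rho(\calD)<1$, the choice $t=1/2$ gives the finite bound $\frac1N(2f_1+f_2)^\T(I-\calD)^{-1}q$.

\item We have $\calD-\calF=2(\calM\otimes\calM)\calV(\calA\otimes\calA)=O(\mu_{\max}^2)$.

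\item Suppose that $\rho(\calD)<1$, that Assumption~\ref{asmp:spread} holds, and that for all $k$,
\begin{align}
\frac{1-\frac{\sqrt2}{2}}{\lambda_{\min}(R_{u,k})}<\mu_k<\frac{1+\frac{\sqrt2}{2}}{\lambda_{\max}(R_{u,k})}. \label{eq:window}
\end{align}
Then $\rho(\calF)\le2\beta^2<1$ and
\begin{align}
\limsup_{i\to\infty}\,\left[\MSD(i)-U(i)\right]\le\frac{K}{1-2\beta^2}\,\mu_{\max}^2, \label{eq:remainder}
\end{align}
where the constant $K$, given in \eqref{eq:K}, depends on neither the step sizes nor the initial values. Thus, whenever $f_{3,\infty}=\lim_{i\to\infty}\sum_{j=0}^{i-1}f_3(i-j)^\T\calF^j$ exists,
\begin{align}
\limsup_{i\to\infty}\MSD(i)\le\frac1N\left[(f_1+f_2)^\T(I-\calF)^{-1}+f_{3,\infty}\right]\Vc(I_{MN})+O(\mu_{\max}^2), \label{eq:original}
\end{align}
where $O(\mu_{\max}^2)$ stands for the right-hand side of \eqref{eq:remainder}.
\end{enumerate}
\end{Theorem}
\begin{proof}
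See Appendix~\ref{app:msd}.
\end{proof}

\begin{Remark}\label{rem:compare}
\normalfont
The case $t=1/2$ of (i), part (ii) and \eqref{eq:original} give the three assertions of \cite[Theorem~2]{WTH}. That theorem presupposes the limit $f_{3,\infty}$, whereas \eqref{eq:remainder} holds with or without it.

Equation (49) of \cite{WTH} prints $\Delta'=\sum_kr_k$ in place of $\Delta$. This appears to be a slip, since the quantity is introduced to bound $\norm{\bepsilon(i)}^2$. The printed version of \eqref{eq:original} nevertheless follows from ours. If $\Delta'\ge\Delta$, as when all $r_k\le1$, the proof applies verbatim with $\Delta'$. Otherwise, by \eqref{eq:decay}, the substitution lowers $U(i)$ by at most $2MN(\Delta-\Delta')\norm{\calC^\T\calC}_F/(1-2\beta^2)$. A larger $K$ covers this, because \eqref{eq:window} keeps $\mu_{\max}$ away from zero. For the same reason, an unspecified $O(\mu_{\max}^2)$ says little on the range \eqref{eq:window}, which is why we give the remainder explicitly.
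\end{Remark}

\begin{Remark}\label{rem:small}
\normalfont
Part (i) needs only $\rho(\calE)<1$, the usual mean-square stability condition for ATC, rather than $\rho(\calE)<1/2$. As $\Delta\to0$ and then $t\to1$, the bound \eqref{eq:main} tends to $f_1^\T(I-\calE)^{-1}q/N$, which by \eqref{eq:atc} is the exact steady-state MSD of ATC.

The condition holds for all sufficiently small step sizes, without Assumption~\ref{asmp:spread}. Indeed, $\kappa=\max_k\norm{\E[(I_M-\mu_k\bmu_k(i)\bmu_k^\T(i))^2]}$ is then less than $1$. As in \cite{ChenSayed}, Jensen's inequality shows that applying $\bm{\calB}(i)$ to an independent vector $\col{\bm{y}_k}$ multiplies $\max_k\E\norm{\bm{y}_k}^2$ by at most $\kappa$. The entries of $\bm{\Phi}=\bm{\calB}(j)\cdots\bm{\calB}(1)$ therefore have second moments at most $\kappa^j$. By the Cauchy--Schwarz inequality, the entries of $\calE^j=\E[\bm{\Phi}^\T\otimes\bm{\Phi}^\T]$ are at most $\kappa^j$ in modulus, so $\rho(\calE)\le\kappa<1$.
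\end{Remark}

\section{Examples}\label{sec:examples}
The proof of \eqref{eq:remainder} places $f_1-f_3(i)$ in the remainder and incurs the factor $1/(1-2\beta^2)$. Our first example shows that every valid version of \eqref{eq:original} needs a remainder of this size, even when $\calD=\calF$.

Take $N=2$, $M=1$, $a_{12}=a_{21}=1$, $Y_k=1$ and $\delta_k(i)=10^{-12}$, with $w^\circ=0$ and zero initial values. The regressors are uniform on $\{\pm1\}$. The noise is uniform on $\{\pm1\}$ with probability $\eta=10^{-3}$, and is zero otherwise. Both step sizes equal $\mu=1-\beta$, with any $0\le\beta<1/\sqrt2$. Then \eqref{eq:window} holds, $\calD=\calF$, $\rho(\calD)=2\beta^2<1$ and $\calF q=2\beta^2q$. With $\ell$ denoting the node other than $k$,
\begin{align*}
\bpsi_k(i)=\beta\overline{\bpsi}_\ell(i-1)+\mu\bmu_k(i)\bmv_k(i),
\end{align*}
so all estimates stay in $[-1,1]$.

Fix $i>50$ and suppose that both noises vanish at times $i-50,\dots,i$. Let $i-50<j\le i$. If node $\ell$ is silent at time $j-1$, then $\bpsi_k(j)=\bpsi_k(j-1)$, so node $k$ is silent at time $j$. A broadcast at time $j$ therefore follows a broadcast by the other node at time $j-1$, and carries $\beta$ times its value. Hence any value broadcast at time $i-50+m$, with $0\le m\le50$, has modulus at most $\beta^m$. If node $k$ broadcast at time $i$, it would also have done so at time $i-2$. This would give $|\bpsi_k(i)-\overline{\bpsi}_k(i-1)|\le2\beta^{48}<10^{-6}$, contrary to \eqref{eq:trigger}. A union bound over the $102$ noise samples now shows that $\E\bgamma_k(i)\le102\eta<1/8$.

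Consequently, for $i>50$ and with either $\Delta$ or $\Delta'$,
\begin{align*}
f_1^\T q=2\mu^2\eta,\qquad f_2^\T q\le8\cdot10^{-6}<\tfrac12\mu^2\eta,\qquad f_3(i)^\T q\le-\tfrac72\mu^2\eta,
\end{align*}
and so
\begin{align*}
\limsup_{i\to\infty}U(i)\le-\frac{\mu^2\eta}{2(1-2\beta^2)}<0 .
\end{align*}
Since the MSD is non-negative, the remainder must be at least $\frac12\mu^2\eta/(1-2\beta^2)$. The remainder produced by \eqref{eq:unrolled} is at most $3\mu^2\eta/(1-2\beta^2)$ here, because $(f_1-f_3(i))^\T q\le6\mu^2\eta$.

The example also shows that the intermediate inequality (62) of \cite{WTH} can fail, since iterating it would make the MSD negative. The cause is equation (60) there. Its derivation conditions on $\bgamma_k(i)$ but keeps the unconditional law of the noise, on which $\bgamma_k(i)$ depends.

Our second example shows that singular matrices $Y_k$ must be excluded. Keep the same data, but let all $a_{\ell k}=1/2$, $(\mu_1,\mu_2)=(3.2,\,0.1)$ and $Y_1=Y_2=0$. Then $\rho(\calD)=2(0.65)^2<1$. However, no node ever broadcasts, so the error recursion of node~1 has coefficient $a_{11}(1-\mu_1)=-1.1$, and its variance diverges.

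\section{Conclusion}\label{sec:conclusion}
The MSD bound for EB-ATC follows from the variance relation for ordinary ATC, the bound on the gap, and one use of convexity. The same argument proves mean-square stability whenever $\rho(\calE)<1$, and it applies to any causal transmission rule that keeps the gap bounded. It does not estimate the triggering rate, whose dependence on the thresholds, a question raised in \cite{WTH}, is left for future work.

\appendices
\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}
If \eqref{eq:trigger} holds, then $\bepsilon_k(i)=0$. Otherwise, $\bepsilon_k(i)$ is the vector tested in \eqref{eq:trigger}. In both cases, $\lambda_{\min}(Y_k)\norm{\bepsilon_k(i)}^2\le\norm{\bepsilon_k(i)}^2_{Y_k}\le\delta_k$. \qed

\section{Proof of Theorem~\ref{thm:mean}}\label{app:mean}
The step-size condition means that $\beta<1$, so $\rho(\calB)<1$ by \eqref{eq:contract}. From \eqref{eq:recursion} we have $\E\err{\bmw}(i)=\calB\,\E\err{\bmw}(i-1)+\calC^\T\E\bepsilon(i)$, which is therefore a stable recursion. By \eqref{eq:contract} and Lemma~\ref{lem:gap},
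\begin{align*}
\norm{\E\err{\bmw}(i)}_{b,\infty}\le\beta\norm{\E\err{\bmw}(i-1)}_{b,\infty}+\alpha\max_kr_k,
\end{align*}
and summing the geometric series gives the bound. \qed

\section{Proof of Theorem~\ref{thm:msd}}\label{app:msd}
(i) Apply \eqref{eq:key} at times $i,i-1,\dots,1$ with the weights $q,(\calE/t)q,(\calE/t)^2q,\dots$ to get
\begin{align*}
N\MSD(i)\le\E\norm{\err{\bmw}(0)}^2_{(\calE/t)^iq}+g_t^\T\sum_{j=0}^{i-1}(\calE/t)^jq .
\end{align*}
Since $\rho(\calE/t)<1$, letting $i\to\infty$ gives \eqref{eq:main}.

(ii) We have $\bm{\calB}(i)^\T=\calB^\T-\calM(\bm{\calR}_u(i)-\calR_u)\calA$, and the last term has zero mean. Taking the expected Kronecker square gives the identity.

(iii) Condition \eqref{eq:window} says precisely that $2\beta^2<1$. By \eqref{eq:contract}, $\rho(\calF)=2\rho(\calB)^2\le2\beta^2$, and each of the $MN$ columns of $\calB^j$ consists of $N$ blocks of norm at most $\beta^j$. The positive semi-definite weights $\calF^jq=2^j\Vc((\calB^j)^\T\calB^j)$ therefore satisfy
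\begin{align}
\norm{\calF^jq}\le2^j\norm{\calB^j}_F^2\le MN^2(2\beta^2)^j. \label{eq:decay}
\end{align}
Let $p(i)=\Vc(\E[\err{\bmw}(i)\err{\bmw}(i)^\T])$, so that $\E\norm{\err{\bmw}(i)}^2_\sigma=p(i)^\T\sigma$, and put
\begin{align*}
h(i)=f_1-f_3(i)+(\calD-\calF)^\T p(i-1).
\end{align*}
For $t=1/2$, inequality \eqref{eq:key} reads $p(i)^\T\sigma\le p(i-1)^\T\calF\sigma+[f_1+f_2+f_3(i)+h(i)]^\T\sigma$. Iterating as in (i), now with the weights $\calF^jq$, gives
\begin{align}
\MSD(i)\le U(i)+\frac1N\sum_{j=0}^{i-1}h(i-j)^\T\calF^jq+o(1)\qquad(i\to\infty). \label{eq:unrolled}
\end{align}
Each of the three terms of $h(i)$ contains $\calM$ twice, the last one by (ii). Using $\norm{\calG(i)}\le1$, $\norm{p(i)}\le N\MSD(i)$, and $\norm{\calC}\le\norm{\calA}$ (as $0\le\calC\le\calA$ entrywise), we obtain
\begin{align}
\norm{h(i)}\le\mu_{\max}^2\norm{\calA}^2\left(3\norm{\calS}_F+2N\norm{\calV}\MSD(i-1)\right). \label{eq:h}
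\end{align}
For $t=3/4$, the right-hand side of \eqref{eq:main} is continuous on the compact set of step sizes with $\beta\le1$ and $\rho(\calE)\le1/2$. Let $W$ be its maximum there, so that $\limsup_i\MSD(i)\le W$. Substituting \eqref{eq:decay} and \eqref{eq:h} into \eqref{eq:unrolled} and summing the geometric series proves \eqref{eq:remainder} with
\begin{align}
K=MN\norm{\calA}^2\left(3\norm{\calS}_F+2N\norm{\calV}W\right). \label{eq:K}
\end{align}
If $f_{3,\infty}$ exists, then $U(i)$ converges to the first term on the right of \eqref{eq:original}, and \eqref{eq:original} follows. \qed

\begin{thebibliography}{11}

\bibitem{CatSayed}
F.~S. Cattivelli and A.~H. Sayed, ``Diffusion LMS strategies for distributed estimation,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~3, pp.~1035--1048, 2010.

\bibitem{SayedChapter}
A.~H. Sayed, ``Diffusion adaptation over networks,'' arXiv:1205.4220, 2012.

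\bibitem{Arablouei}
R.~Arablouei, S.~Werner, K.~Do\u{g}an\c{c}ay, and Y.-F. Huang, ``Analysis of a reduced-communication diffusion LMS algorithm,'' arXiv:1408.5845, 2014.

\bibitem{Harrane}
I.~E.~K. Harrane, R.~Flamary, and C.~Richard, ``On reducing the communication cost of the diffusion LMS algorithm,'' arXiv:1711.11423, 2017.

\bibitem{Utlu}
I.~Utlu, O.~F. Kilic, and S.~S. Kozat, ``Resource-aware event triggered distributed estimation over adaptive networks,'' \emph{Digital Signal Processing}, vol.~68, pp.~127--137, 2017.

\bibitem{WTH}
Y.~Wang, W.~P. Tay, and W.~Hu, ``An event-based diffusion LMS strategy,'' arXiv:1803.00368, 2018.

\bibitem{ChenSayed}
J.~Chen and A.~H. Sayed, ``Diffusion adaptation strategies for distributed optimization and learning over networks,'' arXiv:1111.0034, 2011.

\bibitem{SayedBook}
A.~H. Sayed, ``Adaptation, learning, and optimization over networks,'' \emph{Foundations and Trends in Machine Learning}, vol.~7, no.~4--5, pp.~311--801, 2014.

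\bibitem{SPARQ}
N.~Singh, D.~Data, J.~George, and S.~Diggavi, ``SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization,'' arXiv:1910.14280, 2019.

\bibitem{DiLorenzo}
P.~Di~Lorenzo and A.~H. Sayed, ``Sparse distributed learning based on diffusion adaptation,'' arXiv:1206.3099, 2012.

\bibitem{Zhai}
Z.~Zhai, X.~Yuan, W.~Ni, X.~Wang, R.~Zhang, and G.~Y. Li, ``Event-triggered gossip for distributed learning,'' arXiv:2602.19116, 2026.

\end{thebibliography}
\end{document}
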